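# The detection boundary of posterior mean plug-in tests in nonlinear inverse problems with random observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kretschmann and Lie showed that, in a class of ODE models, infimum plug-in tests based on a Gaussian process posterior mean detect alternatives at the contraction rate $\delta_N=N^{-\alpha/(2\alpha+d)}$. This work determines how far that rate can be improved. It treats $L^2$ separation, Whittle–Matérn priors, and forward maps that act pointwise through a smooth embedding. For null hypotheses that are compact in $H^\alpha$ and interior to the ball of candidates, the detection boundary over all deterministic critical values is found with its exact constant. The rate $\delta_N$ is unimprovable if and only if an explicit functional of the Fisher information is nonconstant on the null hypothesis. This is the case for the parametric classes of the two-compartment model, whenever their parameter set has interior points. For $\alpha>d$ and a simple null hypothesis satisfying a source condition, the exact rate is $N^{-(\alpha+d/12)/(2\alpha+d)}$. For $\alpha>5d/4$ and sufficiently smooth null hypotheses, undersmoothing combined with a data-dependent critical value attains the minimax rate $N^{-2\alpha/(4\alpha+d)}$.

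## 1 Introduction

Suppose that a function $\theta$ on a domain $\mathcal X\subset\mathbb R^d$ is observed through a known nonlinear map $g$,
$$
Y_i=g(\theta(X_i))+\varepsilon_i,\qquad i\in\{1,\dots,N\},\tag{1.1}
$$
at random points $X_i$ with law $\mu$. In pharmacokinetics, $X_i$ contains the covariates of a patient, $\theta(X_i)$ contains the parameters of a differential equation, and $g$ returns logarithmic drug concentrations.

To test whether $\theta$ belongs to a class $H_0$, Kretschmann and Lie [13] compute the posterior mean $\bar\theta_N$ under a rescaled Gaussian prior. They reject when
$$
T_N=\inf_{\vartheta\in H_0}\|\bar\theta_N-\vartheta\|_{L^2_\mu}\tag{1.2}
$$
exceeds a deterministic critical value. Within a ball of $H^\alpha$, this test detects alternatives whose distance from $H_0$ is a large multiple of $\delta_N=N^{-\alpha/(2\alpha+d)}$; see [13, Section 5.1]. In [13, Section 6] it is stated without proof that these tests cannot improve on the rate of estimation.

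The critical value in [13] is an upper bound on the estimation error. In high dimensions this error is nearly deterministic, so a carefully chosen critical value might do better. Undersmoothing the prior might help further, as it does in linear models. We examine both possibilities. The main difficulties are that $\bar\theta_N$ has no closed form and that its variance depends on $\theta$ when $g$ is nonlinear.

### 1.1 Literature review

The minimax separation rate over Sobolev balls in direct problems is $N^{-2\alpha/(4\alpha+d)}$ [11], and linear inverse problems are treated in [12]. Tests based on the $L^2$ distance between a linear smoother and a parametric fit are studied in [10]. There the statistic is centred by its variance term, an idea we use in Section 4.3.

The closest result on plug-in tests is due to Liu, Shang and Cheng [16, Theorem 4.6]. They consider kernel ridge regression in a direct linear model. For a penalty parameter $r^2$ and a squared statistic with standard deviation $\tau^2$, they show that separation of order $r+\tau$ suffices. With the tuning used for estimation this bound is again $\delta_N$. In our setting the exact rate for a simple null hypothesis is $\tau\vee(\tau r^2)^{1/3}$. The cube root comes from an interpolation argument of a kind used for tests with a fixed kernel [1, 8].

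For nonlinear inverse problems, contraction rates and Bernstein–von Mises theorems for linear functionals are given in [17, 18], and for ODE models in [15]. We need an expansion of the entire posterior mean, with an $L^2$ remainder polynomially smaller than the contraction rate. It is a counterpart of the linearisations of penalised likelihood estimators in [3, 19]. Its localisation step follows [6, 20].

To our knowledge, no lower bound for the tests of [13] has been published.

### 1.2 Contributions

We assume that $g$ is a smooth embedding, that $\mu$ has a positive continuous density, and that the prior is of Whittle–Matérn type. The scale of the prior is described by an effective dimension $N^\gamma$ with $d/(2\alpha+d)\le\gamma<1/2$. The left endpoint is the choice made in [13], and larger values undersmooth.

(i) For every compact null hypothesis interior to the ball of candidates, we find the sharp detection boundary of (1.2) on the scale $N^{-(1-\gamma)/2}$, over all deterministic critical values (Theorem 4.1). The constant is positive exactly when the functional $\mathcal V$ in (3.4) is nonconstant on $H_0$. In that case $\delta_N$ cannot be improved, and undersmoothing makes the rate polynomially worse. This applies to the examples of [13] (Corollary 5.2).

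(ii) For $\gamma<1/3$ and a simple null hypothesis satisfying a source condition, we find the exact rate (Theorem 4.2). For the prior of [13] it is $N^{-(\alpha+d/12)/(2\alpha+d)}$, which is polynomially faster than $\delta_N$.

(iii) For $\alpha>5d/4$ and null hypotheses bounded in $H^{2\alpha+d/2}$, we show that an undersmoothed posterior mean gives a minimax optimal test once its estimated variance is subtracted (Theorem 4.3).

### 1.3 Structure

Section 2 recalls the two-compartment model. Section 3 expands the posterior mean and the test statistic. Section 4 contains the separation results, Section 5 applies them to the example, and Section 6 concludes. The longer proofs are in Appendix A.

### 1.4 Notation

We write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ for the norm, inner product and distance in $L^2_\mu(\mathcal X,\mathbb R^q)$. The symbol $\|\cdot\|$ also denotes the operator norm, and $|\cdot|$ is the Euclidean norm. Constants in $\lesssim$ and $\asymp$ depend neither on $N$ nor on the true parameter. The symbols $O_P$ and $o_P$ refer to the law $P_\theta^N$ of the data, and hold uniformly over the set $S$ defined in Section 3.1.

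## 2 Motivating example

In the two-compartment model of [13, Section 2.3], a vector $z\in\mathbb R^4$ determines the rates $k_{10}=e^{z_1-z_2}$, $k_{12}=e^{z_3-z_2}$ and $k_{21}=e^{z_3-z_4}$. The concentrations solve
$$
s_1'=-(k_{10}+k_{12})s_1+k_{12}s_2,\qquad s_2'=k_{21}(s_1-s_2),\qquad s(0)=(c_0e^{-z_2},0),
$$
with a known $c_0>0$. For $d_y\ge4$ distinct times $t_j$, the mechanistic model is
$$
g(z)=(\log s_1(t_j,z))_{j=1}^{d_y}.\tag{2.1}
$$
The covariates are age $x_1$ and weight $x_2$. The null hypotheses consist of the functions
$$
\theta(x)=\Big(\log\frac{\mathit{CL}^*(x_1)}{x_2^{1/4}},\ \log V_1^*,\ \log\frac{Q^*}{x_2^{1/4}},\ \log V_2^*\Big),\tag{2.2}
$$
where $\mathit{CL}^*$ is either affine or of the form $c_1(1-c_2e^{-c_3x_1})$. The coefficients of $\mathit{CL}^*$ and the constants $V_1^*,Q^*,V_2^*$ form a nuisance parameter that ranges over a set $\mathcal T$.

When the intercompartmental flow $Q^*$ is small, the data carry little information about $z_3$, and $\bar\theta_N$ is noisy. A deterministic critical value must accommodate the noisiest element of $H_0$. It is then too large near the other elements. Theorem 4.1 quantifies the resulting loss.

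## 3 Asymptotics of the posterior mean

### 3.1 Setting

**Assumption 3.1.** The domain $\mathcal X\subset\mathbb R^d$ is bounded and smooth. The $X_i$ are i.i.d. with a density $p_X$ that is continuous and positive on $\overline{\mathcal X}$. The $\varepsilon_i$ are i.i.d. standard normal vectors, independent of the $X_i$. The map $g:\mathbb R^q\to\mathbb R^{d_y}$ is a $C^\infty$ embedding: its derivative $\dot g$ is everywhere injective, and $g$ is a homeomorphism onto its image. Finally, $\alpha>d/2$.

This assumption is in force throughout. A known noise level $\sigma$ is covered by dividing $g$ and $Y_i$ by $\sigma$. For $z$ in a fixed compact set and all $z'\in\mathbb R^q$, the embedding property gives
$$
|g(z')-g(z)|\gtrsim|z'-z|\wedge1.\tag{3.1}
$$

Let $k(x-x')$ be the kernel of $(1-\Delta)^{-\alpha}$ on $\mathbb R^d$. The base prior is the law of a process $\theta'$ on $\overline{\mathcal X}$ with $q$ independent centred Gaussian components of covariance $k$. Its reproducing kernel Hilbert space (RKHS) is $H^\alpha=H^\alpha(\mathcal X,\mathbb R^q)$, and we denote the RKHS norm by $\|\cdot\|_\alpha$. The set of candidates is
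$$
S=\{\theta:\|\theta\|_\alpha\le M\}.
$$
Let $\mathcal Cf=\int k(\cdot-x)f(x)\,\mathrm d\mu(x)$ and $\Lambda=\mathcal C^{-1}$, so that $\|f\|_\alpha=\|\Lambda^{1/2}f\|$. The operator $\Lambda$ has orthonormal eigenfunctions $e_j$ and nondecreasing eigenvalues $\lambda_j^2$, with $\lambda_j\asymp j^{\alpha/d}$; see (A.1).

Put $\gamma_0=d/(2\alpha+d)$, fix $\gamma\in[\gamma_0,1/2)$, and define
$$
D=N^\gamma,\qquad r=D^{-\alpha/d},\qquad\nu=(D/N)^{1/2},\qquad\tau=D^{1/4}N^{-1/2}.
$$
The prior $\Pi_N$ is the law of $(Nr^2)^{-1/2}\theta'$, and $\bar\theta_N$ is the posterior mean. We shall see that $r$ bounds the order of its bias, $\nu$ is the size of its noise, and $\tau^2$ is the size of the fluctuations of the squared noise.

For $\gamma=\gamma_0$ we obtain the prior of [13], and $r=\nu=\delta_N$. For $\gamma>\gamma_0$ we have $r/\nu\to0$. In all cases $r\le\nu$ and $\nu\sqrt D\to0$. Moreover,
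$$
\nu^3\sqrt D=o(\tau^2)\qquad\text{if }\gamma<1/3.\tag{3.2}
$$
Set $a=d/(2\alpha)\in(0,1)$ and $\|f\|_*^2=\|f\|^2+r^2\|f\|_\alpha^2$. The Gagliardo–Nirenberg inequality gives
$$
\|f\|_\infty\lesssim\|f\|^{1-a}\|f\|_\alpha^a\le\sqrt D\,\|f\|_*.\tag{3.3}
$$

### 3.2 The linearised smoother

Let $\mathcal I(z)=\dot g(z)^\top\dot g(z)$ be the Fisher information. For continuous $\theta$, let $I_\theta$ denote multiplication by $\mathcal I(\theta(\cdot))$. Let $\iota(\theta)$ be the minimum over $x\in\overline{\mathcal X}$ of the smallest eigenvalue of $\mathcal I(\theta(x))$. Define
$$
A_\theta=I_\theta+r^2\Lambda,\qquad W_\theta=A_\theta^{-1}I_\theta,\qquad\Sigma_\theta=A_\theta^{-1}I_\theta A_\theta^{-1},\qquad v_N(\theta)=\frac{\operatorname{tr}\Sigma_\theta}N,
$$
and $R=(1+r^2\Lambda)^{-1}$. The next three lemmas are proved in Appendix A.1.

**Lemma 3.2 (Operator bounds).** *For continuous $\theta,\vartheta$ in a fixed supremum norm ball, the following hold.*

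(i) *$\|A_\theta^{-1}f\|\asymp\|Rf\|$ and $\|(1-W_\theta)f\|\lesssim\|(1-R)f\|\le r\|f\|_\alpha$. Moreover, $\|(1-R)f\|=o(r)$ uniformly on compact subsets of $H^\alpha$.*

(ii) *$\|(W_\theta-W_\vartheta)f\|\lesssim\|\theta-\vartheta\|_\infty\|(1-R)f\|$.*

(iii) *$\|\Sigma_\theta\|\lesssim1$, and $\operatorname{tr}\Sigma_\theta^j\asymp D$ for each fixed $j\in\mathbb N$. The trace norm of $\Sigma_\theta-\Sigma_\vartheta$ is $\lesssim D\|\theta-\vartheta\|_\infty$.*

With $|B_d|$ the volume of the unit ball of $\mathbb R^d$, define
$$
\mathcal V(\theta)=\frac{|B_d|}{(2\pi)^d}\,\frac{\pi a(1-a)}{\sin\pi a}\int_{\mathcal X}\operatorname{tr}\big[\mathcal I(\theta(x))^{a-1}\big]\,p_X(x)^a\,\mathrm dx.\tag{3.4}
$$

**Lemma 3.3 (Asymptotic variance).** *Uniformly over $\theta\in S$, we have $v_N(\theta)/\nu^2\to\mathcal V(\theta)$.*

The next lemma describes how much of a perturbation $h$ survives smoothing.

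**Lemma 3.4 (Attenuation).**

(i) *For $\theta\in S$ and $0<\|h\|_\alpha\le2M$, we have $\|W_\theta h\|\gtrsim\|h\|^3/(\|h\|^2+r^2)$.*

(ii) *For fixed $\theta\in S$, uniformly over nonzero $h\in H^\alpha$,*
$$
\|W_\theta h\|\ge\frac{\|h\|^3}{\|h\|^2+r^2\|h\|_\alpha^2/\iota(\theta)}-o(1)\|h\|.
$$

(iii) *Fix $\theta\in S$ and $\eta>0$. For every sufficiently large $\lambda$ there is $u\in\operatorname{dom}\Lambda$ with $\|u\|=1$ such that, for all $N$,*
$$
\|\Lambda u-\lambda^2u\|\le\eta\lambda^2,\qquad\|W_\theta u\|\le\frac{\iota(\theta)}{\iota(\theta)+r^2\lambda^2}+\eta.
$$

### 3.3 Expansion of the posterior mean and of the test statistic

The form $\mathfrak a(u,v)=\langle I_\theta u,v\rangle+r^2\langle u,v\rangle_\alpha$ is an inner product on $H^\alpha$, and $\mathfrak a(v,v)\asymp\|v\|_*^2$. Define $\xi_i\in H^\alpha$ and $\xi$ by
$$
\mathfrak a(\xi_i,v)=\varepsilon_i^\top\dot g(\theta(X_i))\,v(X_i)\quad\text{for all }v\in H^\alpha,\qquad\xi=\frac1N\sum_{i=1}^N\xi_i.
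$$
The $\xi_i$ are i.i.d. and centred. By (3.3), $\|\xi_i\|_*\lesssim\sqrt D|\varepsilon_i|$, so $\|\xi\|_*=O_P(\nu)$. Since $\langle\xi_i,f\rangle=\mathfrak a(\xi_i,A_\theta^{-1}f)$, their covariance operator on $L^2_\mu$ is $\Sigma_\theta$. Hence
$$
\operatorname{Var}\|\xi\|^2\le N^{-3}E\|\xi_1\|^4+2N^{-2}\operatorname{tr}\Sigma_\theta^2\lesssim\tau^4,
\qquad\|\xi\|^2=v_N(\theta)+O_P(\tau^2).\tag{3.5}
$$

**Theorem 3.5 (Expansion of the posterior mean).** *Uniformly over $\theta\in S$,*
$$
\|\bar\theta_N-W_\theta\theta-\xi\|=O_P(\nu^2\sqrt D),\qquad\|\bar\theta_N-\theta\|_\infty=O_P(\nu\sqrt D).
$$

The proof is in Appendices A.2 and A.3. It needs no growth condition on $g$.

**Proposition 3.6 (Expansion of the test statistic).** *Let $H_0\subseteq S$ be nonempty and put $\zeta_\theta=\operatorname{dist}(W_\theta\theta,H_0)$.*

(i) *If $H_0$ is compact in $H^\alpha$, then $T_N^2=(\nu^2\mathcal V(\theta)+\zeta_\theta^2)(1+o_P(1))$.*

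(ii) *If $\gamma<1/3$, and $H_0$ is a singleton or is bounded in $H^{d/\gamma}$, then $T_N^2=v_N(\theta)+\zeta_\theta^2+O_P(\tau\zeta_\theta+\tau^2)$.*

*Proof of Proposition 3.6.* Suppose that every element of $H_0$ lies within distance $\eta$ of a subspace of dimension $n\ge1$. Let $P$ be the orthogonal projection onto the span of this subspace and $W_\theta\theta$. Then $E\|P\xi\|^2\lesssim n/N$, and for all $\vartheta\in H_0$,
$$
|\langle\xi,W_\theta\theta-\vartheta\rangle|\le\|P\xi\|\,\|W_\theta\theta-\vartheta\|+\eta\|\xi\|.
$$
Expanding the square and minimising over $\vartheta$ gives
$$
\big|\operatorname{dist}(W_\theta\theta+\xi,H_0)^2-\|\xi\|^2-\zeta_\theta^2\big|\le2\|P\xi\|\zeta_\theta+\|P\xi\|^2+2\eta\|\xi\|.
$$
By (3.5) and Theorem 3.5,
$$
T_N^2=v_N(\theta)+\zeta_\theta^2+O_P(\omega\zeta_\theta+\omega^2),\qquad\omega^2=\tau^2+n/N+\eta\nu+\nu^3\sqrt D.
$$

(i): Let $P_n$ project onto the span of $e_1,\dots,e_n$. By compactness, $\sup_{\vartheta\in H_0}\|(1-P_n)\vartheta\|=o(1/\lambda_n)$. We may therefore choose $n=n_N$ with
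$$
\lambda_n=o(1/\nu),\qquad\sup_{\vartheta\in H_0}\|(1-P_n)\vartheta\|=o(\nu).\tag{3.6}
$$
Then $n=o(\nu^{-d/\alpha})=o(D)$, so $\omega=o(\nu)$. The claim follows from Lemma 3.3, because $\mathcal V$ is bounded away from zero on $S$.

(ii): For a singleton take $n=1$ and $\eta=0$. A bounded subset of $H^\beta$ lies within $O(n^{-\beta/d})$ of an $n$-dimensional subspace. In the second case we may thus take $n=\lceil\sqrt D\rceil$ and $\eta\lesssim N^{-1/2}$. In both cases (3.2) gives $\omega\lesssim\tau$. ∎

## 4 Separation rates of plug-in tests

For $\rho>0$ let $H_1(\rho)=\{\theta\in S:\operatorname{dist}(\theta,H_0)\ge\rho\}$. The smallest combined error of an infimum plug-in test is
$$
\mathcal E_N(\rho)=\inf_{t\in\mathbb R}\Big\{\sup_{\theta\in H_0}P_\theta^N(T_N>t)+\sup_{\theta\in H_1(\rho)}P_\theta^N(T_N\le t)\Big\}\le1.
$$
The critical value $t$ may depend on everything except the data and the true parameter.

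### 4.1 The detection boundary for composite null hypotheses

Let $\varkappa=1$ if $\gamma=\gamma_0$, and $\varkappa=0$ otherwise. For $\vartheta\in H_0$ and $K>0$, put
$$
\Phi_\vartheta(K)=\frac{K^3}{K^2+\varkappa\,(M^2-\|\vartheta\|_\alpha^2)/\iota(\vartheta)}.
$$
This function is strictly increasing in $K$. Let $\mathcal V^+$ and $\mathcal V^-$ be the supremum and infimum of $\mathcal V$ on $H_0$, and define
$$
K^*=\inf\big\{K>0:\ \mathcal V(\vartheta)+\Phi_\vartheta(K)^2>\mathcal V^+\text{ for all }\vartheta\in H_0\big\}.
$$

**Theorem 4.1 (Sharp detection boundary).** *Let $\gamma\in[\gamma_0,1/2)$. Let $H_0$ be a nonempty compact subset of $H^\alpha$ with $\max_{\vartheta\in H_0}\|\vartheta\|_\alpha<M$. Then*
$$
\lim_{N\to\infty}\mathcal E_N(K\nu)=\begin{cases}1&\text{if }0<K<K^*,\\0&\text{if }K>K^*.\end{cases}
$$
*Moreover, $(\mathcal V^+-\mathcal V^-)^{1/2}\le K^*<\infty$, with equality on the left if $\gamma>\gamma_0$. We have $K^*=0$ if and only if $\mathcal V$ is constant on $H_0$.*

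*Proof of Theorem 4.1.* We have $0<\Phi_\vartheta(K)\le K$, with equality if $\varkappa=0$, and $\Phi_\vartheta(K)\to\infty$ uniformly in $\vartheta$ as $K\to\infty$. This gives the statements about $K^*$.

**Step 1: preliminaries.** By Lemma 3.2(i), $\zeta_\theta=o(\nu)$ uniformly over $\theta\in H_0$. Proposition 3.6(i) then gives
$$
T_N^2/\nu^2=\mathcal V(\theta)+o_P(1)\qquad\text{uniformly over }\theta\in H_0.\tag{4.1}
$$
Next let $\theta_N=\vartheta_N+h_N$, where $H_0\ni\vartheta_N\to\vartheta$ in $H^\alpha$, $\|h_N\|=O(\nu)$ and $\|h_N\|_\alpha=O(1)$. Then $h_N\to0$ weakly in $H^\alpha$, and uniformly by (3.3). Hence
$$
\mathcal V(\theta_N)\to\mathcal V(\vartheta),\qquad\|\theta_N\|_\alpha^2=\|\vartheta\|_\alpha^2+\|h_N\|_\alpha^2+o(1).\tag{4.2}
$$
Parts (i) and (ii) of Lemma 3.2 give
$$
W_{\theta_N}\theta_N-\vartheta_N=W_{\theta_N}h_N-(1-W_{\theta_N})\vartheta_N=W_\vartheta h_N+o(\nu).\tag{4.3}
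$$

**Step 2: the case $K<K^*$.** By the definition of $K^*$, monotonicity and continuity, there are $\vartheta\in H_0$, $K'>K$ and $m>0$ with $m^2<M^2-\|\vartheta\|_\alpha^2$ and
$$
\mathcal V(\vartheta)+F^2<\mathcal V^+,\qquad F=\frac{K'^3}{K'^2+\varkappa m^2/\iota(\vartheta)}.
$$
Apply Lemma 3.4(iii) at $\vartheta$, with $\lambda=m/(K'\nu)$ and a small $\eta>0$. Put $h_N=K'\nu u$ and $\theta_N=\vartheta+h_N$. Then $\|h_N\|_\alpha^2\le(1+\eta)m^2$, so $\theta_N\in S$ for large $N$ by (4.2).

For $n$ as in (3.6) we have $(\lambda^2-\lambda_n^2)\|P_nu\|\le\eta\lambda^2$, and hence $\|P_nu\|\le\eta+o(1)$. For small $\eta$ and large $N$ it follows that
$$
\operatorname{dist}(\theta_N,H_0)\ge\|(1-P_n)h_N\|-o(\nu)\ge K'\nu(1-\eta-o(1))\ge K\nu.
$$
Thus $\theta_N\in H_1(K\nu)$.

Since $r^2\lambda^2\to\varkappa m^2/K'^2$, equation (4.3) gives $\zeta_{\theta_N}/\nu\le F+K'\eta+o(1)$. For small $\eta$, Proposition 3.6(i) yields $c>0$ such that $T_N^2/\nu^2\le\mathcal V^+-2c$ with $P_{\theta_N}^N$-probability tending to one. By (4.1), $T_N^2/\nu^2>\mathcal V^+-c$ with probability tending to one under a maximiser of $\mathcal V$ on $H_0$. For any critical value, one of the two errors is therefore $1-o(1)$, uniformly in that value.

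**Step 3: the case $K>K^*$.** By compactness there is $c>0$ such that $\mathcal V(\vartheta)+\Phi_\vartheta(K)^2\ge\mathcal V^++2c$ on $H_0$. Take $t=\nu(\mathcal V^++c)^{1/2}$. The type 1 error tends to zero by (4.1). By Proposition 3.6(i), it remains to show that
$$
\liminf_{N\to\infty}\big\{\mathcal V(\theta_N)+\zeta_{\theta_N}^2/\nu^2\big\}\ge\mathcal V^++2c
$$
for every sequence $\theta_N\in H_1(K\nu)$.

Let $\vartheta_N\in H_0$ be nearest to $W_{\theta_N}\theta_N$, and put $h_N=\theta_N-\vartheta_N$. After passing to a subsequence, $\vartheta_N\to\vartheta$ in $H^\alpha$ and $\|h_N\|/\nu\to K'\in[K,\infty]$. If $K'=\infty$, the claim follows from $\zeta_{\theta_N}\ge\|h_N\|-O(r)$. Otherwise, (4.2) gives $\limsup\|h_N\|_\alpha^2\le M^2-\|\vartheta\|_\alpha^2$. Then (4.3) and Lemma 3.4(ii) give
$$
\liminf\zeta_{\theta_N}/\nu\ge\Phi_\vartheta(K')\ge\Phi_\vartheta(K).
$$
Since $\mathcal V(\theta_N)\to\mathcal V(\vartheta)$, the claim follows. ∎

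### 4.2 The exact rate for simple null hypotheses

A simple null hypothesis has $K^*=0$. The test of [13] can then be calibrated to detect alternatives at distance $o(\delta_N)$. The next result gives the size of this gain.

**Theorem 4.2 (Exact rate for simple null hypotheses).** *Let $\alpha>d$ and $\gamma\in[\gamma_0,1/3)$. Let $H_0=\{\theta_0\}$, where $\|\theta_0\|_\alpha<M$ and $\theta_0\in\operatorname{dom}\Lambda^{1/2+d/(8\alpha)}$. Put $\rho_N^\circ=\tau\vee(\tau r^2)^{1/3}$. Then*
$$
\lim_{N\to\infty}\mathcal E_N(\rho_N)=\begin{cases}1&\text{if }\rho_N/\rho_N^\circ\to0,\\0&\text{if }\rho_N/\rho_N^\circ\to\infty.\end{cases}
$$
*For $\gamma=\gamma_0$, we have $\rho_N^\circ=N^{-(\alpha+d/12)/(2\alpha+d)}$.*

The source condition holds, for example, for $\theta_0=0$ and for every $\theta_0$ in the range of $\mathcal C$.

*Proof of Theorem 4.2.* Put $\phi(\rho)=\rho\wedge(\rho^3/r^2)$. Then $\phi(\rho_N^\circ)=\tau$, and $\phi(\rho)/\rho$ is nondecreasing. The source condition and Lemma 3.2(i) give, for all $\theta\in S$,
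$$
\|(1-W_\theta)\theta_0\|\lesssim r^{1+d/(4\alpha)}=rD^{-1/4}\le\tau.\tag{4.4}
$$
Write $\theta=\theta_0+h$. By Lemma 3.2(iii) and (3.3),
$$
|v_N(\theta)-v_N(\theta_0)|\lesssim\nu^2\sqrt D\,(\|h\|+r).\tag{4.5}
$$
If $\|h\|\lesssim\nu$, the right-hand side is $o(\tau^2)$ by (3.2). If $\|h\|\ge\nu$, then $\phi(\|h\|)=\|h\|$ and the right-hand side is $o(\|h\|^2)$.

**Step 1: upper bound.** If $\rho_N/\rho_N^\circ\to\infty$, then $\phi(\rho_N)/\tau\to\infty$. Take $t^2=v_N(\theta_0)+\tau\phi(\rho_N)$. Under $\theta_0$, Proposition 3.6(ii) and (4.4) give $T_N^2=v_N(\theta_0)+O_P(\tau^2)$. For $\theta\in H_1(\rho_N)$, Lemma 3.4(i) and (4.4) give $\zeta_\theta\gtrsim\phi(\|h\|)\ge\phi(\rho_N)$. By (4.5) we then have $T_N^2=v_N(\theta_0)+\zeta_\theta^2(1+o_P(1))$. Both errors therefore tend to zero.

**Step 2: a hidden alternative.** Let $\rho_N/\rho_N^\circ\to0$. Let $j$ be the largest index with $\rho_N\lambda_j\le c$, so that $\rho_N\lambda_j\asymp1$. Put
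$$
h=\|I_{\theta_0}\|\,\rho_N\,I_{\theta_0}^{-1}e_j.
$$
The operator $I_{\theta_0}^{-1}$ is bounded on $H^\alpha$; see the proof of Lemma 3.4(i). Hence $\theta=\theta_0+h\in H_1(\rho_N)$ if the constant $c$ is small. Lemma 3.2(i) gives
$$
\|W_{\theta_0}h\|\lesssim\frac{\rho_N}{1+r^2\lambda_j^2}\lesssim\phi(\rho_N)=o(\tau).
$$
Moreover, $\|h\|\lesssim\nu$ and $\|h\|_\infty\lesssim\nu\sqrt D$. By Lemma 3.2(ii), $\|(W_\theta-W_{\theta_0})\theta\|\lesssim\nu^2\sqrt D=o(\tau)$. With $b=(1-W_{\theta_0})\theta_0$, we obtain $W_\theta\theta-\theta_0=-b+o(\tau)$.

For deterministic $f$ we have $\langle\xi,f\rangle=O_P(\|f\|/\sqrt N)$. Theorem 3.5, (3.2) and (4.4) now show that, under both $\theta_0$ and $\theta$,
$$
T_N^2=\|\xi\|^2+\|b\|^2+o_P(\tau^2).\tag{4.6}
$$

**Step 3: limit laws.** The diagonal part $N^{-2}\sum_i\|\xi_i\|^2$ of $\|\xi\|^2$ has mean $v_N(\theta)$ and variance $O(D^2/N^3)=o(\tau^4)$. The remainder is a degenerate $U$-statistic with kernel $\langle\xi_1,\xi_2\rangle$. By [9, Theorem 1], it is asymptotically normal with variance $2N^{-2}\operatorname{tr}\Sigma_\theta^2$, provided that
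$$
\frac{\operatorname{tr}\Sigma_\theta^4+N^{-1}E\langle\xi_1,\xi_2\rangle^4}{(\operatorname{tr}\Sigma_\theta^2)^2}\to0.
$$
This ratio is $O(1/D+D^2/N)$, so the condition holds. The same argument applies under $\theta_0$.

By Lemma 3.2(iii), $\operatorname{tr}\Sigma_\theta^2/\operatorname{tr}\Sigma_{\theta_0}^2\to1$. Together with (4.5) and (4.6), this shows that
$$
\frac{N\,(T_N^2-v_N(\theta_0)-\|b\|^2)}{(2\operatorname{tr}\Sigma_{\theta_0}^2)^{1/2}}
$$
is asymptotically standard normal under both parameters. The limit law is continuous, so the difference of the two distribution functions of $T_N$ tends to zero uniformly. Hence $\mathcal E_N(\rho_N)\to1$. ∎

### 4.3 A corrected test

The obstruction in Theorem 4.1 is that $v_N(\theta)$ varies over $H_0$. It can be removed by estimating $v_N(\theta)$. Like $T_N$ itself, the estimate requires knowledge of $\mu$.

**Theorem 4.3 (Minimax optimality after correction).** *Let $\alpha>5d/4$, $\gamma=2d/(4\alpha+d)$ and $\rho_N^*=N^{-2\alpha/(4\alpha+d)}$. Let $H_0\subseteq S$ be bounded in $H^{2\alpha+d/2}$ and contain some $\theta_0$ with $\|\theta_0\|_\alpha<M$.*

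(i) *If $\rho_N/\rho_N^*\to\infty$, then the test that rejects when $T_N^2>v_N(\bar\theta_N)+\rho_N^2/2$ has combined error tending to zero for $H_0$ against $H_1(\rho_N)$.*

(ii) *If $\rho_N/\rho_N^*\to0$, then the combined error of every test is at least $1-o(1)$.*

*Proof of Theorem 4.3.* Here $\gamma<1/3$, $d/\gamma=2\alpha+d/2$ and $r=\tau=\rho_N^*$. By Lemma 3.2(iii), Theorem 3.5 and (3.2),
$$
v_N(\bar\theta_N)-v_N(\theta)=O_P(\nu^3\sqrt D)=o_P(\tau^2).
$$
By Lemma 3.2(i), $|\zeta_\theta-\operatorname{dist}(\theta,H_0)|\lesssim r$. Proposition 3.6(ii) therefore gives
$$
T_N^2-v_N(\bar\theta_N)=\operatorname{dist}(\theta,H_0)^2+O_P\big(\tau\operatorname{dist}(\theta,H_0)+\tau^2\big),
$$
which proves (i). Part (ii) follows from Ingster's construction; see Appendix A.4. ∎

If $g$ is linear, then $v_N$ is constant, and the corrected test is an ordinary infimum plug-in test. Undersmoothing alone then reaches the minimax rate. The lower bound in Theorem 4.1 is thus an effect of nonlinearity.

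## 5 Application to the two-compartment model

**Proposition 5.1.** *The map $g$ in (2.1) is a real analytic embedding. For every continuous $\theta_0$ on $\overline{\mathcal X}$, the function $y\mapsto\mathcal V(\theta_0+(0,0,y,0))$ is nonconstant on every interval of positive length.*

*Proof of Proposition 5.1.* The Laplace transform of $s_1$ at $w$ is
$$
\frac{s_1(0)\,(w+k_{21})}{(w+k_{10}+k_{12})(w+k_{21})-k_{12}k_{21}}.
$$
The denominator is positive at $0$ and negative at $-k_{21}$. Hence $s_1(t)=a_1e^{-b_1t}+a_2e^{-b_2t}$ with $0<b_1<k_{21}<b_2$ and $a_1,a_2>0$, and these coefficients are analytic in $z$. Conversely, $z$ is a smooth function of the coefficients, because
$$
s_1(0)=a_1+a_2,\qquad k_{21}=\frac{a_1b_2+a_2b_1}{a_1+a_2},\qquad k_{10}=\frac{b_1b_2}{k_{21}},\qquad k_{12}=b_1+b_2-k_{10}-k_{21}.
$$
A nonzero combination of four real exponentials has at most three real zeros. The same holds for a nonzero combination of $e^{-b_it}$ and $te^{-b_it}$, $i=1,2$; compare [15, Lemma 2.7]. The first four components of $g$ therefore form an injective local diffeomorphism of $\mathbb R^4$. Such a map is open, so $g$ is an embedding.

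The function $z\mapsto\operatorname{tr}\mathcal I(z)^{a-1}$ is real analytic and $\theta_0$ has compact range. Thus $y\mapsto\mathcal V(\theta_0+(0,0,y,0))$ is real analytic on $\mathbb R$. As a function of $(z_1,z_2,e^{z_3},z_4)$, the map $g$ extends smoothly to $e^{z_3}=0$. Therefore $\partial g/\partial z_3\to0$ as $z_3\to-\infty$, locally uniformly in the other coordinates, and the smallest eigenvalue of $\mathcal I$ tends to zero. Since $a<1$, we get $\mathcal V(\theta_0+(0,0,y,0))\to\infty$ as $y\to-\infty$. A nonconstant analytic function is nonconstant on every interval. ∎

**Corollary 5.2 (Sharpness in the two-compartment model).** *Let $\overline{\mathcal X}\subset(0,\infty)^2$ and let $H_0$ be either class (2.2). Suppose that $\mathcal T$ is compact with nonempty interior, that the arguments of the logarithms are positive on $\overline{\mathcal X}\times\mathcal T$, and that $M>\max_{H_0}\|\vartheta\|_\alpha$. Then there is $c>0$ such that, for every $\gamma\in[\gamma_0,1/2)$,*
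$$
\mathcal E_N\big(cN^{-(1-\gamma)/2}\big)\to1,\qquad\text{and in particular}\qquad\mathcal E_N\big(cN^{-\alpha/(2\alpha+2)}\big)\to1.
$$
*If $\alpha>5/2$, the corrected test attains the minimax rate $N^{-\alpha/(2\alpha+1)}$.*

*Proof of Corollary 5.2.* The class $H_0$ is compact in every Sobolev space. Varying $Q^*$ shifts the third component of (2.2) by a constant, so $\mathcal V^+>\mathcal V^-$ by Proposition 5.1. Apply Theorem 4.1 with $c<(\mathcal V^+-\mathcal V^-)^{1/2}$, and Theorem 4.3 with $d=2$. ∎

## 6 Conclusion and outlook

For pointwise forward maps and compact null hypotheses, the functional $\mathcal V$ decides whether the rate of [13] is exact. If $\mathcal V$ varies over the null hypothesis, as in the pharmacokinetic examples, no deterministic critical value improves the rate, and undersmoothing in the range considered makes it worse. If $\mathcal V$ is constant, calibration detects alternatives at distance $o(\delta_N)$. Under the conditions of Theorem 4.3, a variance correction combined with undersmoothing reaches the minimax rate.

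The lower bounds in Theorems 4.1 and 4.2 do not cover data-dependent critical values, such as those obtained by simulating from a fitted null model. We have also not treated $\gamma\notin[\gamma_0,1/2)$, Sobolev or supremum norm separation, or smoothing forward maps. The last of these would require an analogue of Lemma 3.3 for a compact information operator.

## A Deferred proofs

### A.1 Proofs for the linearised smoother

*Proof of Lemma 3.2.* The operators $I_\theta$ and $I_\theta^{-1}$ are uniformly bounded, so $\|A_\theta^{-1}\|\lesssim1$. With $U=1+A_\theta^{-1}(1-I_\theta)$, the resolvent identity gives
$$
A_\theta^{-1}=UR,\qquad R=(1+R(I_\theta-1))A_\theta^{-1},\qquad1-W_\theta=U(1-R).
$$
The $j$th eigenvalue of $1-R$ is at most $r\lambda_j(r\lambda_j\wedge1)$. These facts prove (i).

Part (ii) follows from (i) and the identity $W_\theta-W_\vartheta=A_\theta^{-1}(I_\theta-I_\vartheta)(1-W_\vartheta)$.

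By (i), $\langle\Sigma_\theta f,f\rangle\asymp\|Rf\|^2$. By the min–max principle, the eigenvalues of $\Sigma_\theta$ are comparable to $(1+r^2\lambda_j^2)^{-2}$. This gives the norm and trace bounds in (iii). Likewise, $A_\theta^{-1}$ has Hilbert–Schmidt norm $O(\sqrt D)$. Since $A_\theta^{-1}-A_\vartheta^{-1}=A_\theta^{-1}(I_\vartheta-I_\theta)A_\vartheta^{-1}$, the difference $\Sigma_\theta-\Sigma_\vartheta$ is a sum of three products. Each contains $I_\theta-I_\vartheta$ and two such Hilbert–Schmidt factors, and its other factors are bounded. This proves the last claim. ∎

*Proof of Lemma 3.3.* Let $J$ be a continuous function from $\overline{\mathcal X}$ to the positive definite $q\times q$ matrices. Let $n_J(s)$ count the eigenvalues above $s$ of $(p_XJ)^{1/2}(1-\Delta)^{-\alpha}(p_XJ)^{1/2}$ on $L^2(\mathcal X,\mathbb R^q)$. We use the Weyl law
$$
\lim_{s\downarrow0}s^an_J(s)=\frac{|B_d|}{(2\pi)^d}\int_{\mathcal X}\operatorname{tr}[J^a]\,p_X^a\,\mathrm dx;\tag{A.1}
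$$
see [21] for scalar weights and [2] for matrix weights. The operator $\mathcal C^{1/2}J\mathcal C^{1/2}$ on $L^2_\mu$ has the same eigenvalues. Since $r^{-2a}=D$ and $n_J(s)\lesssim s^{-a}$, dominated convergence gives
$$
\frac1D\log\det\big(1+r^{-2}\mathcal C^{1/2}J\mathcal C^{1/2}\big)=\frac1D\int_0^\infty\frac{n_J(r^2s)}{1+s}\,\mathrm ds\ \longrightarrow\ c_*\int\operatorname{tr}[J^a]\,p_X^a\,\mathrm dx,
$$
where $c_*=(2\pi)^{-d}|B_d|\,\pi/\sin\pi a$.

If differentiable convex or concave functions converge pointwise on an open interval to a differentiable limit, then their derivatives converge. We use this fact twice. First take $J=t\mathcal I(\theta)+s$, with $t>0$ and $s$ near zero. The logarithmic determinant is concave in $s$, with derivative $\operatorname{tr}(J+r^2\Lambda)^{-1}$. At $s=0$ we obtain
$$
\frac1D\operatorname{tr}(tI_\theta+r^2\Lambda)^{-1}\longrightarrow c_*\,a\,t^{a-1}\int\operatorname{tr}[\mathcal I(\theta)^{a-1}]\,p_X^a\,\mathrm dx.
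$$
The left-hand side is convex in $t$, and its derivative at $t=1$ is $-D^{-1}\operatorname{tr}\Sigma_\theta$. Hence $D^{-1}\operatorname{tr}\Sigma_\theta\to\mathcal V(\theta)$.

The convergence is uniform on $S$, because $S$ is compact in the supremum norm and Lemma 3.2(iii) gives equicontinuity. ∎

*Proof of Lemma 3.4.* For $c>0$ and $f\ne0$, the inequalities of Cauchy–Schwarz and Jensen give
$$
\|c(c+r^2\Lambda)^{-1}f\|\ge\frac{\langle c(c+r^2\Lambda)^{-1}f,f\rangle}{\|f\|}\ge\frac{\|f\|^3}{\|f\|^2+r^2\|f\|_\alpha^2/c}.\tag{A.2}
$$

(i): Since $\alpha>d/2$, the space $H^\alpha$ is an algebra, and composition with smooth functions preserves its bounded sets. Thus $I_\theta$ and $I_\theta^{-1}$ are bounded on $H^\alpha$, uniformly over $S$. Now use $\|W_\theta h\|\asymp\|RI_\theta h\|$ and (A.2) with $c=1$ and $f=I_\theta h$.

(ii): We first show that $R$ asymptotically commutes with multiplication operators. For scalar $\psi\in C_c^\infty(\mathbb R^d)$, the commutator $[(1-\Delta)^{-\alpha},\psi]$ has order $-2\alpha-1$. Extending functions by zero, we get
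$$
|\langle[\mathcal C,\psi]f,f'\rangle|\lesssim\|p_Xf\|_{H^{-\alpha-1}(\mathbb R^d)}\,\|p_Xf'\|_{H^{-\alpha}(\mathbb R^d)}.
$$
We have $\|p_Xf\|_{H^{-\alpha}(\mathbb R^d)}=\|\mathcal C^{1/2}f\|$. By Rellich's theorem, $[\mathcal C,\psi]=\mathcal C^{1/2}Q\mathcal C^{1/2}$ for a compact operator $Q$. Since $R=1-r^2(\mathcal C+r^2)^{-1}$,
$$
[R,\psi]=U_rQU_r,\qquad U_r=r\,\mathcal C^{1/2}(\mathcal C+r^2)^{-1}.
$$
Here $\|U_r\|\le1/2$ and $U_r\to0$ strongly, so $\|[R,\psi]\|\to0$. The operator $R$ commutes with constant matrices. By uniform approximation of the multiplier and polynomial approximation of $F$, we conclude that $\|[F(R),J]\|\to0$ for all $F\in C[0,1]$ and all continuous matrix functions $J$ on $\overline{\mathcal X}$.

Write $\iota=\iota(\theta)$, $w=\iota(\iota+r^2\Lambda)^{-1}$ and $u=W_\theta h$. Then $w$ is a fixed continuous function of $R$, and $wr^2\Lambda=\iota(1-w)$. Apply $I_\theta^{-1}w$ to the identity $I_\theta h=I_\theta u+r^2\Lambda u$ and commute. This gives
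$$
wh=\big[w+(1-w)^{1/2}\,\iota I_\theta^{-1}\,(1-w)^{1/2}\big]u+o(1)\|h\|.
$$
The operator in brackets is self-adjoint and lies between $0$ and $1$, because $0\le\iota I_\theta^{-1}\le1$. Hence $\|u\|\ge\|wh\|-o(1)\|h\|$. Now apply (A.2) with $c=\iota$.

(iii): Given $\eta'>0$, choose a closed ball $B\subset\mathcal X$ with centre $x_0$ and a unit vector $z$ such that, on $B$,
$$
|\mathcal I(\theta(x))z-\iota z|\le\eta',\qquad|p_X(x_0)/p_X(x)-1|\le\eta'.
$$
Take a nonzero smooth $\psi$ supported in $B$, and define $\beta>0$ by $\beta^{2\alpha}=p_X(x_0)\lambda^2$. Set
$$
u_0(x)=\psi(x)\cos(\beta x_1)\,z,\qquad u_1=\beta^{2\alpha}\mathcal C(u_0/p_X)=\beta^{2\alpha}\big((1-\Delta)^{-\alpha}u_0\big)\big|_{\mathcal X}.
$$
As $\lambda\to\infty$, the norm $\|u_0\|$ stays bounded away from zero. Plancherel's theorem and dominated convergence give $\|u_1-u_0\|\to0$. Moreover, $\Lambda u_1=\lambda^2(p_X(x_0)/p_X)u_0$. For large $\lambda$, the unit vector $u=u_1/\|u_1\|$ therefore satisfies
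$$
\|(\Lambda-\lambda^2)u\|\le2\eta'\lambda^2,\qquad\|(I_\theta-\iota)u\|\le2\eta'.
$$
With $c=\iota/(\iota+r^2\lambda^2)$,
$$
cu-W_\theta u=A_\theta^{-1}\big[(c-1)(I_\theta-\iota)u+cr^2(\Lambda-\lambda^2)u\big].
$$
Since $cr^2\lambda^2\le\iota$, this has norm $O(\eta')$. Choosing $\eta'$ small proves the claim. ∎

### A.2 Localisation of the posterior

For $\gamma>\gamma_0$, the prior tails are too heavy for the usual argument that confines the posterior to a bounded set. We therefore use tests that do not depend on the growth of $g$. Let $\ell_N$ denote the log-likelihood.

**Lemma A.1 (Localisation).** *There is $L>0$ such that the following holds for $\mathcal K=\{u_1+u_2:\|u_1\|_\infty\le\nu,\ \|u_2\|_*\le L\nu\}$. With $P_\theta^N$-probability tending to one uniformly over $S$,*
$$
\int_{\vartheta-\theta\notin\mathcal K}(1+\|\vartheta\|_\infty)\,\mathrm d\Pi_N(\vartheta\mid X,Y)\le e^{-D}.
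$$

*Proof of Lemma A.1.*

**Step 1: prior mass and entropy.** The unit ball of $H^\alpha$ has supremum norm metric entropy $O(s^{-d/\alpha})$ at radius $s$ [4]. By [14, Theorem 1.2], it follows that $-\log P(\|\theta'\|_\infty\le s)\lesssim s^{-2d/(2\alpha-d)}$. Take $s=r\sqrt D$. The shift inequality [5, Corollary 2.6.18] and $Nr^2\le D$ give
$$
\Pi_N(\|\vartheta-\theta\|_\infty\le\nu)\ge e^{-Nr^2M^2/2}\,\Pi_N(\|\vartheta\|_\infty\le\nu)\ge e^{-CD}.
$$
On the first of these balls, the log-likelihood ratio of one observation has mean and variance $O(\nu^2)$. By [6, Lemma 8.1], with probability $1-O(1/D)$,
$$
\int e^{\ell_N(\vartheta)-\ell_N(\theta)}\,\mathrm d\Pi_N(\vartheta)\ge e^{-C_1D}.\tag{A.3}
$$
The RKHS norm of $\Pi_N$ is $\sqrt Nr\|\cdot\|_\alpha$. By Borell's inequality [7, Chapter 11], for large $L_1$ the set
$$
\mathcal F=\{u_1+u_2:\|u_1\|_\infty\le\nu,\ r\|u_2\|_\alpha\le L_1\nu\}
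$$
satisfies $\Pi_N(\mathcal F^\complement)\le e^{-2(C_1+3)D}$. It is covered by $e^{C_2D}$ supremum norm balls of radius $2\nu$.

**Step 2: tests.** Call a ball of this cover *far* if its centre $\vartheta_0$ satisfies $\varrho:=\big\||\vartheta_0-\theta|\wedge1\big\|\ge L_2\nu$. For such a ball, write $e=y-g(\theta(x))$ and define
$$
\psi(y,x)=\begin{cases}\big(g(\vartheta_0(x))-g(\theta(x))\big)^\top e&\text{if }|\vartheta_0(x)-\theta(x)|\le1,\\[2pt]2^{-d_y/2}-\exp(-|e|^2/2)&\text{otherwise.}\end{cases}
$$
For $w\in\mathbb R^{d_y}$ we have $E\exp(-|\varepsilon_1+w|^2/2)=2^{-d_y/2}\exp(-|w|^2/4)$. Hence $\psi$ has mean zero under $\theta$.

Let $\vartheta$ lie in the ball. By (3.1), the conditional mean of $\psi$ given $x$ under $\vartheta$ is at least $c|\vartheta_0-\theta|^2-C\nu|\vartheta_0-\theta|$ in the first case. In the second case it is at least a constant $c>0$. So the mean is at least $c\varrho^2/2$ if $L_2$ is large.

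Under both $\theta$ and $\vartheta$ we have $E|\psi|^j\le j!\,C^j\varrho^2$ for $j\ge2$. By Bernstein's inequality, the test that rejects when the sample mean of $\psi$ exceeds $c\varrho^2/4$ has both errors at most $e^{-c'N\varrho^2}$. For large $L_2$ this is at most $e^{-(C_1+C_2+3)D}$.

Let $\Psi$ be the maximum of these tests, so that $E_\theta\Psi\to0$. Let $\mathcal B$ be the union of $\mathcal F^\complement$ and the far balls. By Tonelli's theorem and the Cauchy–Schwarz inequality,
$$
E_\theta\Big[(1-\Psi)\int_{\mathcal B}(1+\|\vartheta\|_\infty)e^{\ell_N(\vartheta)-\ell_N(\theta)}\,\mathrm d\Pi_N\Big]\le2e^{-(C_1+3)D}\Big(\int(1+\|\vartheta\|_\infty)^2\,\mathrm d\Pi_N\Big)^{1/2}.
$$
The last factor grows at most polynomially in $N$. Markov's inequality and (A.3) give the asserted bound for the integral over $\mathcal B$.

**Step 3: the remaining parameters.** If $\vartheta\notin\mathcal B$, then $\vartheta-\theta=u_1+u_2$ with
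$$
\|u_1\|_\infty\le\nu,\qquad r\|u_2\|_\alpha\le(L_1+M)\nu,\qquad\big\||u_2|\wedge1\big\|\le(L_2+3)\nu.
$$
The function $w=u_2/(1\vee\|u_2\|_\infty)$ satisfies $|w|\le|u_2|\wedge1$. Hence $\|w\|_*\le L\nu$ with $L=L_1+L_2+M+3$. By (3.3), $\|w\|_\infty\lesssim\nu\sqrt D\to0$. For large $N$ this forces $w=u_2$, so $\vartheta-\theta\in\mathcal K$. ∎

### A.3 Proof of the expansion of the posterior mean

*Proof of Theorem 3.5.* We work on the event of Lemma A.1.

**Step 1: empirical forms.** Let $(X_i,Q_i)$ be i.i.d., where the $Q_i$ are $q\times q$ matrices with $E|Q_1|^2\lesssim1$. Simultaneously for all $v,w\in H^\alpha$,
$$
\Big|\frac1N\sum_iv(X_i)^\top Q_iw(X_i)-E\big[v(X_1)^\top Q_1w(X_1)\big]\Big|\le O_P(\nu\sqrt D)\,\|v\|_*\|w\|_*.\tag{A.4}
$$
Indeed, by (3.3) an orthonormal basis $(\varphi_j)$ for $\|\cdot\|_*$ satisfies $\sum_j|\varphi_j(x)|^2\lesssim D$. The expected squared Hilbert–Schmidt norm of the centred form is therefore $O(D^2/N)=O(\nu^2D)$.

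Taking $Q_i=(1+|\varepsilon_i|)\mathrm{Id}$ in (A.4) gives
$$
\sup_{u\in\mathcal K}\frac1N\sum_i(1+|\varepsilon_i|)\,|u(X_i)|^2=O_P(\nu^2).\tag{A.5}
$$

**Step 2: Gaussian integration by parts.** Let $\chi_0:\mathbb R^q\to[0,1]$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two. Put
$$
\chi(\vartheta)=\prod_i\chi_0(\vartheta(X_i)-\theta(X_i)),\qquad F=\chi e^{\ell_N}.
$$
Let $\widetilde E$ denote expectation under the probability measure proportional to $F\,\mathrm d\Pi_N$, and put $\widetilde\theta=\widetilde E\vartheta$. For large $N$, (3.3) shows that $\chi=1$ in a neighbourhood of $\theta+\mathcal K$. Lemma A.1 then gives
$$
\|\widetilde\theta-\bar\theta_N\|_\infty\lesssim e^{-D}.\tag{A.6}
$$
Given the data, $F$ is a smooth compactly supported function of the Gaussian vector $(\vartheta(X_i))_{i\le N}$. Let $\nabla_i$ denote the gradient in its $i$th argument. Gaussian integration by parts gives
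$$
\widetilde\theta=\frac1{Nr^2}\sum_ik(\cdot-X_i)\,\frac{\int\nabla_iF\,\mathrm d\Pi_N}{\int F\,\mathrm d\Pi_N}\in H^\alpha.
$$
We have $\nabla_iF=F\nabla_i\ell_N+e^{\ell_N}\nabla_i\chi$, where $\nabla_i\chi$ is bounded and vanishes on $\theta+\mathcal K$. By the reproducing property, for all $v\in H^\alpha$,
$$
r^2\langle\widetilde\theta,v\rangle_\alpha=\frac1N\sum_iv(X_i)^\top\widetilde E[\nabla_i\ell_N]+O(e^{-D})\|v\|_\infty.\tag{A.7}
$$

**Step 3: linearisation.** Write $u=\vartheta-\theta$ and $\widetilde u=\widetilde\theta-\theta$. On the support of $\chi$ we have $|u(X_i)|\le2$. Taylor's theorem gives
$$
\nabla_i\ell_N=\dot g(\theta(X_i))^\top\varepsilon_i-Q_iu(X_i)+O\big((1+|\varepsilon_i|)\,|u(X_i)|^2\big),
$$
where
$$
Q_i=\mathcal I(\theta(X_i))-\sum_j\varepsilon_{ij}\nabla^2g_j(\theta(X_i)),\qquad E[Q_i\mid X_i]=\mathcal I(\theta(X_i)).
$$
Insert this into (A.7). The first term contributes $\mathfrak a(\xi,v)$, and the second is controlled by (A.4). The third contributes $O_P(\nu^2)\|v\|_\infty$, by (A.5) on $\mathcal K$ and Lemma A.1 off $\mathcal K$.

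Let $b=(1-W_\theta)\theta$. Then $\mathfrak a(b,v)=r^2\langle\theta,v\rangle_\alpha$, and hence $\|b\|_*\lesssim r$. Using (3.3), we obtain, simultaneously for all $v\in H^\alpha$,
$$
|\mathfrak a(\widetilde u+b-\xi,v)|\le O_P(\nu\sqrt D)\,(\|\widetilde u\|_*+\nu)\,\|v\|_*.
$$
Take $v=\widetilde u+b-\xi=\widetilde\theta-W_\theta\theta-\xi$, so that $\|\widetilde u\|_*\le\|v\|_*+O_P(\nu)$. Since $\nu\sqrt D\to0$, it follows that $\|v\|_*=O_P(\nu^2\sqrt D)$ and $\|\widetilde u\|_*=O_P(\nu)$. Together with (3.3) and (A.6), these bounds prove both claims. ∎

### A.4 Proof of the minimax lower bound

*Proof of Theorem 4.3(ii).* We use the standard construction of [11]. Put $\beta=2\alpha+d/2$. Choose an integer $m\ge\beta/2$ and a nonzero $\psi=\Delta^m\psi_0$ with $\psi_0\in C_c^\infty((0,1)^d,\mathbb R^q)$. Divide a fixed cube in $\mathcal X$ into $n$ congruent cubes. Let $\psi_j$ be the copy of $\psi$ on the $j$th cube, with unchanged height. For $s\in\{-1,1\}^n$ put $h_s=C_0\rho_N\sum_js_j\psi_j$.

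Scaling, integration by parts and interpolation give
$$
\|h_s\|\asymp C_0\rho_N,\qquad\|h_s\|_\alpha\lesssim C_0\rho_Nn^{\alpha/d},\qquad\Big|\int h_s^\top f\,\mathrm dx\Big|\lesssim C_0\rho_Nn^{-\beta/d}\|f\|_{H^\beta}.
$$
Choose $C_0$ large, and then $n\asymp\rho_N^{-d/\alpha}$ with a small implied constant. The last bound is $o(\rho_N^2)$ uniformly over $f\in\theta_0-H_0$. Since $p_X$ is bounded above and below, $\theta_0+h_s\in H_1(\rho_N)$ for all $s$ and large $N$.

Let $Q_s$ be the law of the data when the regression function is $g(\theta_0)+\dot g(\theta_0)h_s$. Its Kullback–Leibler divergence from $P_{\theta_0+h_s}^N$ is $O(N\rho_N^4)=o(1)$. Let $\overline Q$ be the uniform mixture of the $Q_s$. For independent uniform $s,s'$,
$$
1+\chi^2(\overline Q,P_{\theta_0}^N)=E_{s,s'}\Big(\int e^{h_s^\top\mathcal I(\theta_0)h_{s'}}\,\mathrm d\mu\Big)^N\le e^{CN\rho_N^4}\,E_{s,s'}\,e^{N\langle I_{\theta_0}h_s,h_{s'}\rangle}.
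$$
The inner product equals $\sum_js_js_j'c_j$ with $0\le c_j\lesssim\rho_N^2/n$. The right-hand side is therefore at most $\exp(CN\rho_N^4+CN^2\rho_N^4/n)$. This tends to one, because $N^2\rho_N^{4+d/\alpha}\to0$.

Hence the total variation distance between $P_{\theta_0}^N$ and the uniform mixture of the $P_{\theta_0+h_s}^N$ tends to zero. Every test thus has combined error at least $1-o(1)$. ∎
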